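# Gradient Noise at the Optimum Determines the Complexity of Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes the finite-sample complexity of every stochastic convex optimization problem with Lipschitz losses. Let $f$ be the population objective, and let $Z$ be a centered Gaussian vector with the covariance of the sample subgradient at a minimizer $x^\star$. The governing quantity is the $G^\star$ *width*
$$\omega(s)=\mathbb E\max_{x\in\mathcal X}\{s\langle Z,x-x^\star\rangle-f(x)+f(x^\star)\}.$$
Given $T$ samples, one draw from a log-concave density has excess risk at most $\omega(C/\sqrt T)$. Conversely, every algorithm, even one that knows the distribution, has risk at least $\omega(c/\sqrt T)$ on resampled copies of it. Both bounds hold up to a remainder $\mathcal O(\sqrt d\,MD/T)$, where $d$, $M$ and $D$ are the dimension, Lipschitz constant and diameter. The upper bound admits no smaller remainder when $T\ge d$. The constants are universal, and no smoothness, curvature or uniqueness is assumed. Consequences include the minimax risk of every family of such losses, up to the same remainder, and a small gradient norm regret bound for nonsmooth losses in random order.

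## 1 Introduction

In stochastic convex optimization, a learner receives convex losses $\ell_1,\ldots,\ell_T$, drawn independently from an unknown distribution $P$, and seeks to solve
$$f^\star:=\min_{x\in\mathcal X}f(x),\qquad f(x):=\mathbb E_{\ell\sim P}[\ell(x)].$$
An algorithm $\mathcal A$ with output $\hat x\in\mathcal X$ is judged by its excess risk $\mathrm{Risk}_T(\mathcal A,P):=\mathbb E f(\hat x)-f^\star$. For $M$-Lipschitz losses on a set of diameter $D$, the worst-case risk has order $MD/\sqrt T$.

Problem-dependent bounds identify easier instances. Small-loss ($L^\star$) bounds improve when the minimizer $x^\star$ nearly minimizes each loss [18, 20]. Gao, He and Udell [11] refine them by using only the gradients at $x^\star$. For $L$-smooth losses, they prove regret $\mathcal O(D\sqrt{G_T^\star}+LD^2)$, where $G_T^\star=\sum_t\|\nabla\ell_t(x^\star)\|^2$. When $\nabla f(x^\star)=0$, this gives risk $\mathcal O(\sigma^\star D/\sqrt T+LD^2/T)$, where $(\sigma^\star)^2$ is the gradient variance at $x^\star$.

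Their work leaves three questions. It asks whether smoothness can be removed. It seeks a measure that accounts for the constraints, and obtains one for surrogate losses. Finally, its lower bound concerns one family of linear losses, so a further refinement might be much sharper on other instances. We answer all three questions in the stochastic setting.

**Contributions.** We show that the subgradient covariance at the optimum, together with $f$ and $\mathcal X$, determines the difficulty of an instance. In particular,

- We give one polynomial-time algorithm that attains the $G^\star$ width on every instance, and a matching local lower bound around every instance (Theorem 2.1). Neither bound loses a logarithm or a multiplicative dimension factor.
- We prove that the $G^\star$ width is equivalent to the constrained small loss of a *batch* of samples (Theorem 2.4). Thus the $L^\star$ and $G^\star$ viewpoints lead to the same measure.
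- We deduce that the algorithm is minimax optimal for all loss families at once, up to constants and the remainder. We also obtain the tight nonsmooth rate $\sigma^\star D/\sqrt T+\sqrt dMD/T$ and a nonsmooth $G^\star$ regret bound in random order.

### 1.1 Related literature

**Local minimax theory.** Duchi and Ruan [10] and Davis, Drusvyatskiy and Jiang [9] establish asymptotic optimality under regularity conditions at the solution. Yang and Yuan [22] study a local asymptotic benchmark for linear objectives. Jiang and Pananjady [13] give finite-sample results for smooth, strongly convex objectives. Zhu et al. [23] treat general convex functions through a two-point benchmark, which they attain in dimension one up to logarithms. To our knowledge, no earlier finite-sample characterization covers all Lipschitz convex instances.

**Nonsmooth losses.** Take $M=D=1$. Carmon, Livni and Yehudayoff [6] prove that empirical minimizers have risk $\tilde{\mathcal O}(1/\sqrt T+d/T)$. We use their splitting of each loss into a linear part at $x^\star$ and a nonnegative part. Their argument also allows $\sigma^\star$ in the first term. Sakaue [18] proves the optimal regret $\mathcal O(\sqrt d+d^{1/4}\sqrt{L_T^{\mathcal X}})$, where $L_T^{\mathcal X}=\sum_t[\ell_t(x^\star)-\min_{\mathcal X}\ell_t]$. These results are tight over classes of problems rather than at each problem.

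**Localization and empirical optimal values.** The form of $\omega$ follows the localized and offset widths used for least squares [8, 15]. The batch small loss is the classical bias of the empirical optimal value [17]. Learnability forces this bias to vanish, with a polynomial loss in the rate [19]. Its relation to the excess risk underlies the slope heuristics [2] and Watanabe's asymptotic equations of state [21].

**Tools.** Our estimator is a version of the regularized exponential mechanism [12]. The proofs use generalized self-concordance [3], Lindeberg replacement [7], and a standard energy bound for log-concave measures [14]. They also use the relation between Gibbs generalization gaps and symmetrized relative entropy [1].

### 1.2 Notations

The norm $\|\cdot\|$ is Euclidean, $\mathcal N_{\mathcal X}$ is the normal cone, and $[k]=\{1,\ldots,k\}$. Minima are over $\mathcal X$ unless stated otherwise. The letters $c,C$ denote positive universal constants. We write
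$$\hat f_t:=\frac1t\sum_{i=1}^t\ell_i,\qquad \delta_k:=\frac{32\sqrt d\,MD}{k}.$$

## 2 The $G^\star$ width in stochastic convex optimization

This section defines the width and states the matching bounds. Two assumptions are in force throughout.

**A1:** The losses $\ell:\mathbb R^d\to\mathbb R$ are convex and $M$-Lipschitz.

**A2:** The set $\mathcal X$ is compact and convex, has nonempty interior, and has diameter at most $D$.

The interior condition can be met by passing to the affine hull. Adding constants to the losses changes no excess risk, so we fix $x^0\in\mathcal X$ and assume $\ell(x^0)=0$. Algorithms may be randomized and have full access to the sampled functions.

### 2.1 The $G^\star$ width

Let $x^\star$ minimize $f$ on $\mathcal X$. Since $\partial f(x^\star)=\mathbb E\,\partial\ell(x^\star)$ [4], there is a measurable selection $g\in\partial\ell(x^\star)$ with
$$\langle\mathbb Eg,x-x^\star\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{1}$$
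For differentiable losses, $g=\nabla\ell(x^\star)$. Our results hold for every choice of $x^\star$ and $g$ satisfying (1).

**Definition 2.1.** Let $\Sigma^\star:=\mathrm{Cov}(g)$, $\sigma^\star:=\sqrt{\operatorname{tr}\Sigma^\star}$ and $Z\sim N(0,\Sigma^\star)$. The $G^\star$ *width* and the *batch small loss* are
$$\omega(s):=\mathbb E\max_{x\in\mathcal X}\{s\langle Z,x-x^\star\rangle-[f(x)-f^\star]\},\qquad \beta_k:=\mathbb E[\hat f_k(x^\star)-\min\hat f_k].$$

On $[0,\infty)$, the function $\omega$ is convex and nondecreasing, with $\omega(0)=0$. Hence $a\,\omega(s)\le\omega(as)$ for $a\ge1$. A constant inside $\omega(\cdot/\sqrt T)$ amounts to a constant factor in the sample size.

**Connection with existing measures.** The number $\beta_1$ is the stochastic form of the constrained small loss in [11]. The width refines the gradient noise and takes the normal cone into account.

**Proposition 2.1.** We have $\beta_k\le\beta_1$ and
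$$\omega(s)\le D\,\mathbb E\operatorname{dist}\big(sZ,\ \partial f(x^\star)+\mathcal N_{\mathcal X}(x^\star)\big)\le sD\sigma^\star.$$

**Example 2.1 (Population curvature).** Suppose $f(x)-f^\star\ge\frac12\langle x-x^\star,H(x-x^\star)\rangle$ on $\mathcal X$, with $H\succ0$. Maximizing the quadratic gives $\omega(s)\le\frac{s^2}2\operatorname{tr}(H^{-1}\Sigma^\star)$. The individual losses may be piecewise linear, as in quantile regression.

**Example 2.2 (Vanishing curvature).** Suppose $f(x)-f^\star\ge\|x-x^\star\|^p$ with $p\ge2$. Young's and Jensen's inequalities give $\omega(s)\le(s\sigma^\star)^{p/(p-1)}$.

**The local benchmark.** A lower bound cannot concern $P$ alone, since an algorithm could always output $x^\star$. We perturb $P$ by resampling it.

**Definition 2.2.** Let $P'$ be the empirical distribution of $2T$ independent draws from $P$. The *local risk* at $P$ is
$$\mathcal R_T(P):=\inf_{\mathcal A}\ \mathbb E_{P'}\big[\mathrm{Risk}_T(\mathcal A,P')\big],$$
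where $\mathcal A$ may depend on $P$.

At each point, the objective of $P'$ differs from $f$ by $\mathcal O(MD/\sqrt T)$ in mean square. Moreover, $P'$ uses only losses that $P$ itself produces. For example, resampling a hinge-loss problem gives another hinge-loss problem.

### 2.2 Upper and lower bound for the $G^\star$ width

With a budget of $T$ samples, we run the following algorithm with $k=\lceil T/2\rceil$.

> **Algorithm 1** ($\mathtt{Gibbs}$). **Input:** losses $\ell_1,\ldots,\ell_{2k-1}$ and constants $M,D$.
>
> 1. Draw $i\in[k]$ with probability $\frac{2i}{k(k+1)}$ and set $\tau=k-1+i$.
> 2. Set $W=d/\delta_k$. Output $\hat x$ drawn from the density on $\mathcal X$ proportional to
> $$\exp\Big(-W\hat f_\tau(x)-\frac{d}{2D^2}\|x-x^0\|^2\Big).$$

**Theorem 2.1.** Under A1 and A2, for every $P$ and $T\ge1$,
$$\mathrm{Risk}_T(\mathtt{Gibbs},P)\le\omega(C/\sqrt T)+C\delta_T,\tag{2}$$
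$$\omega(c/\sqrt T)-C\delta_T\ \le\ \mathcal R_T(P)\ \le\ \omega(C/\sqrt T)+C\delta_T,\tag{3}$$
$$\mathrm{Risk}_{4T}(\mathtt{Gibbs},P)\le C\,\mathcal R_T(P)+C\delta_T.\tag{4}$$

*Remark 1.* The density is log-concave. Given loss evaluations, a membership oracle for $\mathcal X$ and an inscribed ball, it can be sampled in polynomial time to total variation error $1/T$ [16]. This adds at most $MD/T$ to the risk.

The proof passes through $\beta_k$ in three steps. The first step needs only exchangeability.

**Theorem 2.2.** Let $\ell_1,\ldots,\ell_{2k}$ be exchangeable, and let $m_t:=\mathbb E\min\hat f_t$. The output of Algorithm 1 satisfies
$$\mathbb E\,\ell_{2k}(\hat x)\le m_{2k}+32(m_{2k}-m_k)+130\delta_k.$$
In particular, for independent losses, $\mathbb Ef(\hat x)-f^\star\le32\beta_k+130\delta_k$.

**Theorem 2.3.** Let $\Lambda_k:=\mathbb E\min\frac12(\hat f_k+f)-\mathbb E\min\hat f_{2k}$. For every $P$,
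$$\Lambda_k\le\mathcal R_k(P)\le\beta_{2k}\le33\Lambda_k+130\delta_k.$$

**Theorem 2.4.** For every $P$,
$$\beta_k\le\omega\big(8/\sqrt k\big)+7\delta_k\qquad\text{and}\qquad\omega\big(1/(12\sqrt k)\big)\le32\beta_k+130\delta_k.$$

The first two steps rest on one observation. The variance of a loss under a Gibbs measure controls both the generalization gap and the change in the log-partition function. The gaps are therefore bounded by a telescoping sum. Replacing the log-partition function by a minimum would ordinarily cost a logarithm, which the next lemma avoids.

**Lemma 2.1.** Suppose $y_1,\ldots,y_k,\Delta\ge0$ satisfy
$$\frac1{8k}\sum_{j=i}^ky_j\le\Delta+\frac s2y_i+\frac d2+d\log\frac1s\qquad\text{for all }i\in[k],\ s\in(0,1].$$
Then $\sum_{i=1}^k\frac{2i}{k(k+1)}y_i\le32\Delta+128d$.

The third step needs a substitute for smoothness. A nonnegative smooth function bounds its own squared gradient. Without smoothness, an averaged version survives: under a strongly log-concave measure, the mean of a nonnegative Lipschitz function bounds its variance. The nonlinear part of the noise is then absorbed by a fraction of $f-f^\star$. Only the linear noise at $x^\star$ remains.

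**The remainder.** The order of $\delta_T$ in (2) and (4) cannot be improved by any algorithm.

**Proposition 2.2.** Let $\mathcal X$ be a ball of diameter $D$, and let $T\ge d$. For every algorithm $\mathcal A$, there is a $P$ with $\Sigma^\star=0$ and $\mathcal R_T(P)=0$ such that $\mathrm{Risk}_T(\mathcal A,P)\ge\sqrt dMD/(8T)$.

## 3 Implications

### 3.1 Minimax risk of every loss family

Let $\mathcal F$ be a measurable family of losses satisfying A1. Let $\omega_{\mathcal F}(s)$ be the supremum of $\omega(s)$ over distributions on $\mathcal F$.

**Corollary 3.1.** With $P$ ranging over distributions on $\mathcal F$,
$$\omega_{\mathcal F}(c/\sqrt T)-C\delta_T\le\inf_{\mathcal A}\sup_P\mathrm{Risk}_T(\mathcal A,P)\le\omega_{\mathcal F}(C/\sqrt T)+C\delta_T.$$
Suppose further that some algorithm satisfies $\mathrm{Risk}_T(\mathcal A,P)\le B(P)$ for all such $P$, where $B(P)=\inf_\theta\mathbb E_P[\phi_\theta(\ell)]$ for nonnegative measurable functions $\phi_\theta$. Then
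$$\mathrm{Risk}_{4T}(\mathtt{Gibbs},P)\le C\,B(P)+C\delta_T.$$

Small-loss bounds have this form, because $\sqrt a=\inf_{\eta>0}(\eta a+\frac1{4\eta})$. Algorithm 1 thus inherits every bound of this type without knowing $\mathcal F$ or $B$.

### 3.2 Gradient noise without smoothness

**Corollary 3.2.** Algorithm 1 has risk $\mathcal O(\sigma^\star D/\sqrt T+\sqrt dMD/T)$ without knowing $\sigma^\star$. Suppose $\mathcal X$ is a ball of diameter $D$, $T\ge d$ and $0\le\sigma\le M$. Then the minimax risk over instances with $\sigma^\star\le\sigma$ is
$$\Theta\Big(\frac{\sigma D}{\sqrt T}+\frac{\sqrt d\,MD}{T}\Big).$$

This is the stochastic rate of [11] with $L$ replaced by $\sqrt dM/D$. It also allows active constraints.

## 4 Applications and extensions

### 4.1 Nonsmooth $G^\star$ regret in random order

Let an adversary fix $T$ losses, which are then revealed in uniformly random order. Let $x^\star$ be the best decision in hindsight. Choose $g_t\in\partial\ell_t(x^\star)$ whose average satisfies (1), and set $G_T^\star:=\sum_t\|g_t\|^2$. For differentiable losses, this is the quantity defined in [11].

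**Theorem 4.1.** Play $x^1=x^0$. For $t\ge2$, let $x^t$ be the output of Algorithm 1 with $k=\lfloor t/2\rfloor$. Then
$$\mathbb E\sum_{t=1}^T[\ell_t(x^t)-\ell_t(x^\star)]\le96D\sqrt{G_T^\star}+C\sqrt d\,MD\log(eT).$$

### 4.2 Localizing the remainder

In Example 2.1, both terms of (2) are $\mathcal O(1/T)$. Shrinking the domain first makes the remainder of lower order.

**Theorem 4.2.** There is a two-stage algorithm $\mathcal A$, independent of $P$, with the following property. For every fixed instance with a unique minimizer, as $T\to\infty$,
$$\mathrm{Risk}_T(\mathcal A,P)\le\omega(C/\sqrt T)+o(1/T),\qquad\mathcal R_T(P)\ge\omega(c/\sqrt T)-o(1/T).$$

## 5 Conclusion

The $G^\star$ width, the batch small loss and the local risk agree up to constants and $\mathcal O(\sqrt dMD/T)$, and one Gibbs sample attains them. The bounds hold in expectation, and the remainder improves on the worst-case rate when $T\gg d$. For smooth losses with $LD\ll\sqrt dM$, the remainder in [11] is smaller. We do not address heavy tails, adversarial order, or algorithms limited to one subgradient per sample.

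# Appendix

## A Proof of results in Section 2

### A.1 Auxiliary results

All functions in this subsection are Lipschitz on $\mathcal X$. Let $Q(x):=\frac d{2D^2}\|x-x^0\|^2$, so that $0\le Q\le d/2$ on $\mathcal X$. For a convex function $A$, define
$$\Psi(A):=\log\int_{\mathcal X}e^{-A-Q}\,dx,\qquad\pi_A(dx):=e^{-A-Q-\Psi(A)}\,dx.$$
Write $\pi(u)$ for the mean of $u$ under $\pi$, and set $\kappa(u):=\frac D{\sqrt d}\operatorname{Lip}(u)$. The choice $W=d/\delta_k$ gives
$$\kappa(W\ell/k)\le1/32.\tag{5}$$

We use the Brascamp–Lieb inequality [5] in its standard Poincaré form. If $\pi\propto e^{-V}$ on a convex body and $V$ is $\lambda$-strongly convex, then $\mathrm{Var}_\pi(u)\le\lambda^{-1}\pi(\|\nabla u\|^2)$ for Lipschitz $u$. For $\pi_A$, we may take $\lambda=d/D^2$.

**Lemma A.1.** Let $\pi=\pi_A$ and $\kappa\ge\kappa(u)$. Then
$$\big|\pi\big((u-\pi(u))^3\big)\big|\le2\kappa\,\mathrm{Var}_\pi(u).$$
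If $u\ge0$ on $\mathcal X$, then also $\mathrm{Var}_\pi(u)\le3\kappa\,\pi(u)$.

*Proof.* Put $m=\pi(u)$, $z=u-m$ and $v=\pi(z^2)$. The Poincaré inequality gives $v\le\kappa^2$ and $\mathrm{Var}_\pi(z^2)\le4\kappa^2v$. Hence $|\pi(z^3)|=|\mathrm{Cov}_\pi(z,z^2)|\le2\kappa v$.

If $u\ge0$, Cauchy–Schwarz gives
$$(v+m^2)^2=\pi(u^2)^2\le\pi(u)\pi(u^3)\le m(2\kappa v+3mv+m^3).$$
Thus $v\le2\kappa m+m^2$, which proves the claim when $m\le\kappa$. Otherwise, $v\le\kappa^2\le\kappa m$. ∎

**Lemma A.2.** Let $A,B$ be convex, $u=B-A$ and $\kappa\ge\kappa(u)$. Put $R:=\Psi(B)-\Psi(A)+\pi_A(u)$. Then
$$\tfrac12e^{-2\kappa}\,\mathrm{Var}_{\pi_A}(u)\le R\le\tfrac12e^{2\kappa}\,\mathrm{Var}_{\pi_A}(u).\tag{6}$$
If $\kappa\le1/3$, then
$$R\ge\tfrac14[\pi_A(u)-\pi_B(u)]\ge0.\tag{7}$$

*Proof.* For $s\in[0,1]$, the function $A+su$ is convex. Let $\psi(s)=\Psi(A+su)$. Under $\pi_{A+su}$, the mean, variance and third central moment of $u$ are $-\psi'(s)$, $\psi''(s)$ and $-\psi'''(s)$.

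Lemma A.1 gives $|\psi'''|\le2\kappa\psi''$. Hence $\psi''(s)\le e^{2\kappa}\psi''(s')$ for all $s,s'\in[0,1]$. Both claims follow from
$$R=\int_0^1(1-s)\psi''(s)\,ds,\qquad\pi_A(u)-\pi_B(u)=\int_0^1\psi''(s)\,ds,$$
and $\frac12e^{-2/3}\ge\frac14$. ∎

**Lemma A.3.** For convex $A,B$ and $s\in(0,1]$,
$$\pi_A(A)\le\min A+\tfrac32d,\tag{8}$$
$$\Psi(B)-\Psi(A)\le(1-s)(\min A-\min B)+s\,\pi_B(A-B)+\tfrac d2+d\log\tfrac1s.\tag{9}$$

*Proof.* Let $V=A+Q$ attain its minimum $V_0$ at $z$. Convexity gives $V(z+s(x-z))\le(1-s)V_0+sV(x)$. Restricting the integral of $e^{-V}$ to $z+s(\mathcal X-z)$ yields
$$\Psi(A)\ge d\log s-(1-s)V_0+\log\int_{\mathcal X}e^{-sV}dx.$$
By Jensen's inequality under $\pi_B$, the last term is at least $\Psi(B)+\pi_B(B+Q-sV)$. Therefore
$$\Psi(B)-\Psi(A)\le(1-s)[V_0-\pi_B(B+Q)]+s\,\pi_B(A-B)+d\log\tfrac1s.$$
This implies (9), since $V_0\le\min A+d/2$ and $\pi_B(B+Q)\ge\min B$. Next take $B=A$, divide by $1-s$, and let $s\uparrow1$. We get $\pi_A(V)\le V_0+d$, which implies (8). ∎

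### A.2 Proof of Proposition 2.1

The function $\hat f_{t+1}$ is the mean of its $t+1$ leave-one-out averages. Since $A\mapsto\min A$ is concave, $m_t=\mathbb E\min\hat f_t$ is nondecreasing for any exchangeable sequence. In particular, $\beta_k=f^\star-m_k\le\beta_1$.

Every $w\in\partial f(x^\star)+\mathcal N_{\mathcal X}(x^\star)$ satisfies $f(x)-f^\star\ge\langle w,x-x^\star\rangle$ on $\mathcal X$. The maximum defining $\omega$ is therefore at most $D\|sZ-w\|$. The choice $w=0$ is admissible, and $\mathbb E\|Z\|\le\sigma^\star$. ∎

### A.3 Proof of Lemma 2.1

Take $s=i/(8k)$ in the $i$-th inequality and sum over $i$. Since $k!\ge(k/e)^k$,
$$\frac1{8k}\sum_iiy_i\le k\Delta+\frac1{16k}\sum_iiy_i+kd\Big(\frac12+\log(8e)\Big).$$
Hence $\sum_iiy_i\le16k^2(\Delta+4d)$. Multiplying by $\frac2{k(k+1)}$ proves the lemma. ∎

### A.4 Proof of Theorem 2.2

Let $\pi_t=\pi_{W\hat f_t}$ and $a_t=\mathbb E\Psi(W\hat f_t)$. For $k\le t<2k$, define the scaled generalization gap
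$$y_t:=W\,\mathbb E\,\pi_t(\ell_{t+1}-\hat f_t).$$

Apply (7) with $A=W\hat f_{t+1}$ and $B=W\hat f_t$. Here $u=\frac W{t+1}(\hat f_t-\ell_{t+1})$, and (5) gives $\kappa(u)\le1/16$. The measure $\pi_{t+1}$ is symmetric in the first $t+1$ losses, so exchangeability gives $\mathbb E\pi_{t+1}(u)=0$. Thus $y_t\ge0$ and
$$a_t-a_{t+1}\ge\frac{y_t}{4(t+1)}\ge\frac{y_t}{8k}.$$

Next apply (9) with $A=W\hat f_{2k}$ and $B=W\hat f_t$. Exchangeability gives $\mathbb E\pi_t(A-B)=\frac{2k-t}{2k}y_t\le y_t/2$. Since $m_t$ is nondecreasing,
$$\frac1{8k}\sum_{j=t}^{2k-1}y_j\le a_t-a_{2k}\le W(m_{2k}-m_k)+\frac s2y_t+\frac d2+d\log\frac1s.$$
The weights in Lemma 2.1 are the law of $\tau$, so
$$\mathbb E\,y_\tau\le32W(m_{2k}-m_k)+128d.\tag{10}$$

Finally, exchangeability and (8) give, for $k\le t<2k$,
$$\mathbb E\pi_t(\ell_{2k})=\mathbb E\pi_t(\hat f_t)+\frac{y_t}W\le m_{2k}+\frac{y_t+3d/2}W.$$
Average over $\tau$ and use $d/W=\delta_k$. For independent losses, $\mathbb E\ell_{2k}(\hat x)=\mathbb Ef(\hat x)$ and $m_{2k}\le f^\star$, which gives the second claim. ∎

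### A.5 Proof of Theorem 2.3

**The first two inequalities.** Let $P'$ be the empirical distribution of $\ell_1,\ldots,\ell_{2k}$. An algorithm sampling from $P'$ sees the losses at $k$ random indices, chosen independently of the losses. Condition on these indices and relabel so that they lie in $[k]$. The last $k$ losses are then independent of $(\hat x,\ell_1,\ldots,\ell_k)$. Hence
$$\mathbb E\hat f_{2k}(\hat x)=\mathbb E\,\tfrac12(\hat f_k+f)(\hat x)\ge\mathbb E\min\tfrac12(\hat f_k+f).$$
This proves $\mathcal R_k(P)\ge\Lambda_k$. The constant output $x^\star$ shows $\mathcal R_k(P)\le\beta_{2k}$.

**The last inequality.** For $k\le t\le2k$, define the convex functions
$$A_t:=\frac W{2k}\Big(\sum_{i\le t}\ell_i+(2k-t)f\Big).$$
They form a martingale. By Jensen's inequality, $\mathbb E\min A_t$ is nonincreasing, and its total decrease is $W\Lambda_k$.

For $t>k$, let $z_t:=W\,\mathbb E\pi_{A_t}(f-\ell_t)$. By symmetry, replacing $\ell_t$ in the integrand by any $\ell_i$ with $i\le t$ gives the same number.

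Apply (7) with $A=A_{t-1}$ and $B=A_t$. Here $u=\frac W{2k}(\ell_t-f)$ has $\kappa(u)\le1/32$, and independence gives $\mathbb E\pi_{A_{t-1}}(u)=0$. Therefore
$$\mathbb E\Psi(A_t)-\mathbb E\Psi(A_{t-1})\ge\frac{z_t}{8k}\ge0.$$
Also, $\mathbb E\pi_{A_t}(A_k-A_t)=\frac{t-k}{2k}z_t\le z_t/2$. Inequality (9) with $A=A_k$ and $B=A_t$ now gives
$$\frac1{8k}\sum_{j=k+1}^tz_j\le W\Lambda_k+\frac s2z_t+\frac d2+d\log\frac1s.$$

Apply Lemma 2.1 to the reversed sequence $z_{2k},\ldots,z_{k+1}$. It provides an index $t$ with $z_t\le32W\Lambda_k+128d$. For this index,
$$\mathbb E\pi_{A_t}(A_t)=W\,\mathbb E\pi_{A_t}(f)-\tfrac t{2k}z_t\ge Wf^\star-z_t.$$
Using (8), we conclude that
$$W(f^\star-\beta_{2k})=\mathbb E\min A_{2k}\ge\mathbb E\min A_t-W\Lambda_k\ge Wf^\star-z_t-\tfrac32d-W\Lambda_k.$$
Rearranging gives $\beta_{2k}\le33\Lambda_k+130\delta_k$. ∎

### A.6 Proof of Theorem 2.4

Translate so that $x^\star=0$, and subtract $\ell(0)$ from each loss. This changes none of $\beta_k$, $\omega$ and $y_t$, and makes $f^\star=0$. Write
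$$\ell=h+\langle b,\cdot\rangle,\qquad b:=g-\mathbb Eg.$$
The function $h$ is $3M$-Lipschitz, and $\mathbb Eh=f$. By (1), $h(x)\ge\langle\mathbb Eg,x\rangle\ge0$ on $\mathcal X$.

**Step 1: Replacing one loss.** Fix $t\ge k$ and put $\alpha=W/t$. Define the random convex functions
$$U_+:=\alpha\big(\tfrac12f+2\langle Z,\cdot\rangle\big),\qquad U_-:=\alpha\big(2f+\tfrac14\langle Z,\cdot\rangle\big).$$
For a fixed convex $A$, let $I(U):=\mathbb E\Psi(A+U)-\Psi(A)$. We claim that
$$I(U_-)\le I(\alpha\ell)\le I(U_+).\tag{11}$$

Set $\pi=\pi_A$ and $\mu=\alpha\pi(f)\ge0$. The function $q(w):=\alpha^2\mathrm{Var}_\pi\langle w,\cdot\rangle$ is a positive semidefinite quadratic form. Let $v:=\mathbb Eq(b)=\mathbb Eq(Z)$.

Lemma A.1 and (5) give $\mathbb E\,\mathrm{Var}_\pi(\alpha h)\le\frac9{32}\mu$. Using $\mathrm{Var}(X+Y)\le2\mathrm{Var}X+2\mathrm{Var}Y$ in both directions,
$$\tfrac12v-\tfrac9{32}\mu\le\mathbb E\,\mathrm{Var}_\pi(\alpha\ell)\le2v+\tfrac9{16}\mu.$$
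Substituting into (6) with $\kappa=1/32$ yields
$$-\tfrac32\mu+\tfrac15v\le I(\alpha\ell)\le-\tfrac12\mu+\tfrac32v.\tag{12}$$

For the Gaussian terms, put $\zeta=\|Z\|/M$. Since $Z$ is Gaussian and $\operatorname{tr}\Sigma^\star\le M^2$,
$$\mathbb E\zeta^2\le1,\qquad\mathbb Eq(Z)^2\le3v^2,\qquad\mathbb Ee^{\zeta^2/64}\le(1-\tfrac1{32})^{-1/2}.$$
In (6), we may use $\kappa_+=(\frac12+2\zeta)/32$ for $U_+$ and $\kappa_-=(2+\frac14\zeta)/32$ for $U_-$. Both are even in $Z$. The covariance term between $f$ and $\langle Z,\cdot\rangle$ is odd in $Z$, so it cancels in expectation.

For $U_+$, the inequality $e^{-x}\ge1-x$ and Cauchy–Schwarz give
$$I(U_+)\ge-\frac\mu2+2\,\mathbb E\Big[q(Z)\Big(1-\frac{1+4\zeta}{32}\Big)\Big]\ge-\frac\mu2+2v\Big(1-\frac{1+4\sqrt3}{32}\Big)\ge-\frac\mu2+\frac32v.$$

For $U_-$, the bound $\zeta\le(1+\zeta^2)/2$ gives $\mathbb Ee^{4\kappa_-}\le2$. Lemma A.1 gives $\mathrm{Var}_\pi(2\alpha f)\le\frac38\mu$. By Cauchy–Schwarz,
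$$I(U_-)\le-2\mu+\frac{\sqrt2}2\Big(\frac38\mu+\frac{\sqrt3}{16}v\Big)\le-\frac32\mu+\frac15v.$$
Together with (12), these bounds prove (11).

**Step 2: Replacing all losses.** Replace the $t$ summands of $W\hat f_t$, one at a time, by independent copies of $U_+$, or by independent copies of $U_-$. At each step, the other summands form a convex function independent of the two being exchanged. Thus (11) gives
$$\mathbb E\Psi\Big(2Wf+\frac W{4\sqrt t}\langle Z,\cdot\rangle\Big)\le\mathbb E\Psi(W\hat f_t)\le\mathbb E\Psi\Big(\frac W2f+\frac{2W}{\sqrt t}\langle Z,\cdot\rangle\Big).\tag{13}$$

**Step 3: Returning to minima.** Take $Z$ independent of the losses. By (9) with $s=1/2$, random convex functions with $\mathbb E\Psi(A)\le\mathbb E\Psi(B)$ satisfy
$$-\mathbb E\min A\le\mathbb E[\pi_B(A-B)-\min B]+\tfrac52d.\tag{14}$$

For the first claim, use the right inequality in (13) with $t=k$. Set
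$$A=W\hat f_k,\qquad B=\frac W2f+\frac{2W}{\sqrt k}\langle Z,\cdot\rangle,\qquad B'=\frac W2f+\frac{4W}{\sqrt k}\langle Z,\cdot\rangle.$$
Since $Wf=4B-2B'$, independence and (8) give
$$\mathbb E\pi_B(A-B)=\mathbb E\pi_B(3B-2B')\le3\,\mathbb E\min B+\tfrac92d-2\,\mathbb E\min B'.$$
We have $\min B\le B(0)=0$ and $-2\,\mathbb E\min B'=W\omega(8/\sqrt k)$. Hence (14) gives $W\beta_k\le W\omega(8/\sqrt k)+7d$.

For the second claim, (10) provides an integer $t\in[k,2k)$ with $y_t\le32W\beta_k+128d$. Use the left inequality in (13) with
$$A=2Wf+\frac W{4\sqrt t}\langle Z,\cdot\rangle,\qquad B=W\hat f_t.$$
Independence and (8) give
$$\mathbb E\pi_B(A-B)=2y_t+\mathbb E\pi_B(B)\le2y_t+\mathbb E\min B+\tfrac32d.$$
Now (14) reads $2W\omega(1/(8\sqrt t))\le2y_t+4d$. Since $8\sqrt t\le12\sqrt k$, the claim follows. ∎

### A.7 Proof of Theorem 2.1

Theorems 2.2 and 2.4 with $k=\lceil T/2\rceil$ bound the risk by $32\omega(8/\sqrt k)+354\delta_k$. Theorems 2.3 and 2.4 give
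$$\mathcal R_T(P)\le\beta_{2T}\le\omega\big(8/\sqrt{2T}\big)+7\delta_{2T}$$
and
$$\omega\big(1/(12\sqrt{2T})\big)\le32\beta_{2T}+130\delta_{2T}\le1056\,\Lambda_T+C\delta_T.\tag{15}$$
Use $\Lambda_T\le\mathcal R_T(P)$ and move the outer constants inside $\omega$ by convexity. This proves (2) and (3).

With $4T$ samples, the algorithm uses $k=2T$. Its risk is then at most the middle expression in (15), which proves (4). ∎

### A.8 Proof of Proposition 2.2

Center the ball at zero, and draw $z$ uniformly from $\{\pm D/(2\sqrt d)\}^d$. Under $P_z$, the loss is $M|x_i-z_i|$ with probability $1/(2T)$ for each $i\in[d]$, and is zero otherwise. Every loss is minimized at $z$. We may therefore take $g=0$, and $\mathcal R_T(P_z)=0$.

The excess objective is $\frac M{2T}\|x-z\|_1$. Each coordinate is absent from the sample with probability at least $1/2$. On that event its sign remains uniform, so its expected absolute error is at least $D/(2\sqrt d)$. The risk averaged over $z$ is thus at least
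$$\frac M{2T}\cdot\frac d2\cdot\frac D{2\sqrt d}=\frac{\sqrt d\,MD}{8T}.\qquad∎$$

## B Proof of results in Section 3

### B.1 Proof of Corollary 3.1

If $P$ is a distribution on $\mathcal F$, then so is $P'$, almost surely. The minimax risk is therefore at least $\sup_P\mathcal R_T(P)$. The first claim follows from (2) and (3).

For the second claim, the mean of $P'$ is $P$. Hence
$$\mathcal R_T(P)\le\mathbb E\,B(P')\le\inf_\theta\mathbb E_P[\phi_\theta(\ell)]=B(P).$$
Now apply (4). ∎

### B.2 Proof of Corollary 3.2

The upper bound follows from (2) and Proposition 2.1. Proposition 2.2 gives the second term of the lower bound.

For the first term, take $\ell(x)=\sigma\xi x_1$ with $\xi\in\{\pm1\}$. Consider the two distributions with $\mathbb E\xi=\pm\theta$, where $\theta=1/(4\sqrt T)$. Both have $\sigma^\star\le\sigma$. Their $T$-fold products have relative entropy at most $3T\theta^2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

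At every point of the ball, the two excess objectives sum to $\theta\sigma D$. One of the two risks is therefore at least $\theta\sigma D/4$. ∎

## C Proof of results in Section 4

### C.1 Proof of Theorem 4.1

The permuted losses are exchangeable, and $m_T=\hat f_T(x^\star)$. Let $\bar g_k$ be the mean of the first $k$ subgradients. By (1),
$$\min\hat f_k\ge\hat f_k(x^\star)-D\|\bar g_k-\bar g_T\|.$$
Sampling without replacement gives $\mathbb E\|\bar g_k-\bar g_T\|^2\le G_T^\star/(Tk)$. Hence $m_T-m_k\le D\sqrt{G_T^\star/(Tk)}$.

For $t\ge2$ and $k=\lfloor t/2\rfloor$, the point $x^t$ uses only the first $2k-1$ losses. Thus $\mathbb E\ell_t(x^t)=\mathbb E\ell_{2k}(x^t)$. Theorem 2.2 and $m_{2k}\le m_T$ give
$$\mathbb E\ell_t(x^t)-m_T\le32D\sqrt{G_T^\star/(Tk)}+130\delta_k.$$
Sum over $t$, using $\sum_{t=2}^T\lfloor t/2\rfloor^{-1/2}\le3\sqrt T$ and $\sum_{t=2}^T\lfloor t/2\rfloor^{-1}\le2\log(eT)$. The first round costs at most $MD$. ∎

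### C.2 Proof of Theorem 4.2

For the analysis, normalize $x^\star=0$ and $\ell(0)=0$. Put $\epsilon=MDT^{-1/4}$ and $\mathcal X_\epsilon=\{x\in\mathcal X:f(x)\le\epsilon\}$. This set is a convex body. By uniqueness and compactness, $\operatorname{diam}(\mathcal X_{2\epsilon})\to0$.

Fix a sample size $t\in[T/3,2T]$. Hoeffding's inequality on an $\epsilon/(8M)$-net shows that
$$\sup_{\mathcal X}|\hat f_t-f|\le\epsilon/2\tag{16}$$
fails with probability at most $2(CT^{1/4})^de^{-c\sqrt T}=o(1/T)$.

**Upper bound.** With $t=\lfloor T/2\rfloor$, form the convex body
$$\hat{\mathcal X}=\{x\in\mathcal X:\hat f_t(x)\le\min\hat f_t+\epsilon\}.$$
Run Algorithm 1 on $\hat{\mathcal X}$ with the remaining samples, using the diameter of $\hat{\mathcal X}$ and a center inside it.

On the event (16), we have $0\in\hat{\mathcal X}\subseteq\mathcal X_{2\epsilon}$. The same $g$ satisfies (1) on $\hat{\mathcal X}$, and restricting the domain can only decrease $\omega$. Conditionally on the first stage, (2) therefore holds with remainder $o(1/T)$. The failure event contributes $MD\cdot o(1/T)$.

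**Lower bound.** Suppose (16) holds for $t=T$ and $t=2T$. Then $\frac12(\hat f_T+f)$ and $\hat f_{2T}$ vanish at zero and are positive outside $\mathcal X_\epsilon$. Replacing $\mathcal X$ by $\mathcal X_\epsilon$ thus changes $\Lambda_T$ by $o(1/T)$.

With $s=c/\sqrt T$, the maximum defining $\omega(s)$ is attained in $\mathcal X_\epsilon$ unless $sD\|Z\|>\epsilon$. By the Gaussian tail bound, the same replacement changes $\omega(s)$ by $o(1/T)$.

Apply (15) on $\mathcal X_\epsilon$, where its remainder is $o(1/T)$, and transfer the result back to $\mathcal X$. This gives
$$\mathcal R_T(P)\ge\Lambda_T\ge\omega(c/\sqrt T)-o(1/T).\qquad∎$$
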